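# How many nodes does the lifted Newton method need? Sharp bounds for stable global convergence on regular chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted Newton method solves $F(u)=y$ by treating intermediate values of $F$ as additional unknowns, called nodes. We determine how far it can enlarge the region of attraction when the decomposition of $F$ is chosen optimally. We admit all chains of maps $\mathbb R^n\to\mathbb R^n$ with bounded Jacobians and bounded inverse Jacobians. We require convergence for all starting points and right-hand sides, stable under sufficiently small relative residuals in the Newton equation. For gradients of strongly convex functions with condition number $\kappa$, exactly $\lfloor\log_2\kappa\rfloor$ nodes are needed in the worst case, in every dimension. The optimal worst-case rate with $m$ nodes is $\kappa^{1/(m+1)}-1$. For $n=1$, with any number of nodes initialized by forward evaluation, the optimal worst-case number of iterations to halve the error permanently is $(3.591\ldots+o(1))\ln\kappa$. For every $n\ge2$ we construct smooth maps, with Jacobians arbitrarily close to orthogonal matrices, for which no such chain of any length converges in this sense.

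**Key words.** lifted Newton method, multiple shooting, global convergence, lower bounds, inexact Newton methods

**AMS subject classifications.** 65H10, 90C30, 65L10

## 1. Introduction

Newton's method often behaves better when intermediate results of the function evaluation are promoted to unknowns. Multiple shooting is the classical instance [16]. Albersmeyer and Diehl [1] turned the idea into a general technique that adds little to the cost of an iteration. They name two benefits, faster local convergence and a larger region of attraction. Their convergence theorem treats the first, for a chain $F=f_{m+1}\circ\dots\circ f_1$ of scalar functions.

Later analyses are mostly local as well. Lampel and Sager [12] construct liftings from local contraction coefficients. Baumgärtner, Messerer, and Diehl [3] show that generalized Gauss–Newton single and multiple shooting have the same asymptotic rate. For initial value problems, where the lifted iteration terminates finitely (see [14]), Lu et al. [13] relate conditioning to the stability of the dynamics and estimate the convergence radius. We know of no lower bound on global behavior that holds for all decompositions of a given map.

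In this paper we prove such bounds for the chain model of [1], in every dimension. The factors must have bounded Jacobians and inverse Jacobians, but the bounds may be arbitrarily large, and the factors may be designed with full knowledge of $F$. Convergence is required for all right-hand sides and must survive some positive relative residual in the linear solves. In this setting each node doubles the condition number that can be handled, and no decomposition does better. For some nearly isometric maps, no number of nodes is enough.

The upper bounds are elementary. They resemble estimates for the parareal method [8] and use factorizations into near-identity maps (cf. [2]). Our contribution is the lower bounds. They rest on the fact that, at suitable places and scales, every chain can imitate a linear iteration built from two different derivatives of each factor. Passing to large-scale bi-Lipschitz limits is familiar from metric geometry [4]. Our nearly isometric example uses the logarithmic spiral of John [10], whose factorizations were studied by Freedman and He [7].

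Section 2 fixes the setting and derives the upper estimate. Section 3 introduces the linear iteration. Section 4 determines the numbers of nodes and iterations, and section 5 gives the nearly isometric example. Section 6 examines exact Newton steps and unbounded Jacobians, and section 7 concludes.

## 2. Regular chains and stable convergence

A *chain with $m\ge0$ nodes* for $F:\mathbb R^n\to\mathbb R^n$ is a factorization

$$F=f_{m+1}\circ\dots\circ f_1,\qquad f_i\in\mathcal C^1(\mathbb R^n,\mathbb R^n).$$

We call it *regular* if all $\|f_i'\|$ and $\|(f_i')^{-1}\|$ are bounded on $\mathbb R^n$. Norms are Euclidean. By Hadamard's theorem [15], a $\mathcal C^1$ self-map of Euclidean space with bounded inverse Jacobian is a diffeomorphism. The factors of a regular chain are therefore bi-Lipschitz. We write $g_0=\mathrm{id}$ and $g_i=f_i\circ\dots\circ f_1$.

With $z=(x_0,\dots,x_m)$, $x_0=u$, and $x_{m+1}:=y$, the lifted form of $F(u)=y$ is

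$$G(z):=\big(f_i(x_{i-1})-x_i\big)_{i=1}^{m+1}=0. \tag{2.1}$$

For a tuple $A=(A_1,\dots,A_{m+1})$ of matrices, let $J(A)$ be the block bidiagonal matrix with the $A_i$ on the diagonal and $-I$ above it. Then $G'(z)=J(f_1'(x_0),\dots,f_{m+1}'(x_m))$. For a regular chain there is thus an $M\ge1$ with $\|G'\|,\|(G')^{-1}\|\le M$, and (2.1) has a unique solution $z^*$. A point $z$ is *consistent* if it comes from a forward evaluation, that is, $x_i=g_i(u)$ for $i\le m$.

Following [5], an *$\eta$-sequence* is a sequence of undamped Newton iterates with relative residual at most $\eta$:

$$\|G(z^k)+G'(z^k)(z^{k+1}-z^k)\|\le\eta\,\|G(z^k)\|. \tag{2.2}$$

We measure a chain in three ways.

- It is *stably convergent* if, for some $\eta>0$ and all $y$, every $\eta$-sequence converges to $z^*$.
- Its *rate* is the infimum of all $\theta>0$ for which there are $\eta>0$ and $C$ such that $\|z^k-z^*\|\le C\theta^k\|z^0-z^*\|$ for all $y$, all $\eta$-sequences, and all $k$.
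- Its *halving time* is the least $K$ such that, for some $\eta>0$ and all $y$, every $\eta$-sequence with consistent start satisfies $\|u^k-u^*\|\le\frac12\|u^0-u^*\|$ for all $k\ge K$. It is $\infty$ if there is no such $K$.

In each case $\eta$ may depend on the chain and may be arbitrarily small.

**2.1. Two problem classes.** Let $\kappa>1$ and $q:=\kappa^{1/(m+1)}$.

The class $\mathcal G_\kappa$ consists of the gradients of $\mathcal C^2$ functions whose Hessians have all eigenvalues in $[1,\kappa]$. For $F\in\mathcal G_\kappa$ put

$$t_i=\frac{q^i-1}{\kappa-1},\qquad g_i=(1-t_i)\,\mathrm{id}+t_iF,\qquad f_i=g_i\circ g_{i-1}^{-1}.$$

Then $f_i'$ is symmetric. Its eigenvalues are $(1+t_i(\lambda-1))/(1+t_{i-1}(\lambda-1))$ with $\lambda\in[1,\kappa]$, and they lie in $[1,q]$.

The class $\mathcal S_\kappa$ consists of the time-$T$ maps of equations $\dot x=v(t,x)$, where $v$ and $\partial_xv$ are continuous, $\|\partial_xv\|\le L$, and $\exp(2LT)=\kappa$. Solving $F(u)=y$ means shooting at a prescribed final state. Here we let $f_i$ be the flows over $m+1$ equal subintervals. Gronwall's inequality gives $\|(f_i')^{\pm1}-I\|\le\sqrt q-1$.

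With $b=1$ in the first case and $b=q^{-1/2}$ in the second, we obtain for all $x,\tilde x$

$$\|f_i'(x)\|\le bq,\qquad \|f_i'(x)^{-1}\|\le 1/b,\qquad \|I-f_i'(x)^{-1}f_i'(\tilde x)\|\le q-1. \tag{2.3}$$

**2.2. An upper estimate.** Let $e_i=x_i-x_i^*$ and $e_{m+1}=0$. Let $r_i$ be the $i$th block of the residual in (2.2). One step reads

$$e_{i-1}^+=\int_0^1\big(I-f_i'(x_{i-1})^{-1}f_i'(x_{i-1}^*+te_{i-1})\big)e_{i-1}\,dt+f_i'(x_{i-1})^{-1}(e_i^++r_i).$$

By (2.3), the numbers $\omega_i=b^{-i}\|e_i\|$ satisfy $\omega_{i-1}^+\le(q-1)\omega_{i-1}+\omega_i^++b^{-i}\|r_i\|$. Back substitution gives, componentwise,

$$\omega^+\le W_\eta\,\omega,\qquad W_\eta=(q-1)U+C\eta\,\mathbf 1\mathbf 1^T. \tag{2.4}$$

Here $U$ is the upper triangular matrix of ones, and $C$ depends only on the chain. The spectral radius $\rho(W_\eta)$ tends to $q-1$ as $\eta\to0$. Hence these chains have rate at most $q-1$.

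## 3. A linear model of the iteration

We now consider an arbitrary regular chain. Let

$$D(u):=\big(f_1'(g_0(u)),\dots,f_{m+1}'(g_m(u))\big).$$

Take tuples $A=(A_1,\dots,A_{m+1})$ and $P=(P_0,\dots,P_{m+1})$ of invertible matrices. We call $(A,P)$ a *linear model* of the chain if there are points $u_j$ and radii $R_j>0$, with $\|u_j\|\to\infty$ and $R_j/\|u_j\|\to0$, such that the following hold.

- **(M1)** The maps $\gamma_{i,j}(w):=\big(g_i(u_j+R_jw)-g_i(u_j)\big)/R_j$ converge locally uniformly to $P_iw$.
- **(M2)** Every $w\in\mathbb R^n$ is the limit of points $w_j$ with $D(u_j+R_jw_j)\to A$.

Put $B_i=P_iP_{i-1}^{-1}$. On the scale $R_j$ the factor $f_i$ looks like the linear map $B_i$. Its Jacobian, however, is close to $A_i$ on a set that becomes dense. The associated iteration matrix is

$$E:=I-J(A)^{-1}J(B).$$

It is block upper triangular with diagonal blocks $I-A_i^{-1}B_i$.

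The following lemma produces linear models from information about $F$ alone. It is proved in the appendix.

**LEMMA 1.** *Let $Q=[0,1]^n$, $c_l\in[0,\infty)^n$, and $\varrho_l\to\infty$. Suppose that $(F(c_l+\varrho_lv)-F(c_l))/\varrho_l\to\Lambda v$ on $Q$ for some matrix $\Lambda$. Then for every regular chain of $F$ there are a subsequence, an interior point $v$ of $Q$, a tuple $P$ with $P_{m+1}=\Lambda$, and a compact set $\mathcal A$ such that*

(a) *$(A,P)$ is a linear model for every $A\in\mathcal A$;*

(b) *$\operatorname{dist}(D(c_l+\varrho_lv_l),\mathcal A)\to0$ whenever $v_l\to v$.*

The next lemma transfers the behavior of $E$ to the nonlinear iteration.

**LEMMA 2.** *Let $(A,P)$ be a linear model of a regular chain, and let $0<\eta\le1$. Let $z_j^*$ be the solution of (2.1) for $y_j=F(u_j)$.*

(a) *If $E^Ke\ne0$, then for large $j$ there are $\eta$-sequences for $y_j$ with $(z_j^k-z_j^*)/R_j\to E^ke$ for $0\le k\le K$. If $e=(P_0w,\dots,P_mw)$, their starting points can be taken consistent. In particular, the rate of the chain is at least $\rho(E)$.*

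(b) *If $\rho(E)\ge1$, then for every $z^0$ there are a right-hand side and an $\eta$-sequence from $z^0$ that keeps a positive distance from the solution.*

*Proof.* We use the coordinates $e=(z-z_j^*)/R_j$. Let $G_j(e)=G(z_j^*+R_je)/R_j$, with right-hand side $y_j$, and let $N_j$ be the exact Newton map of $G_j$. Since $\|G_j(e)\|\ge\|e\|/M$, a step from $e$ to $e^+$ satisfies (2.2) if

$$\|e^+-N_j(e)\|\le c\|e\|,\qquad c:=\eta/M^2. \tag{3.1}$$

The $i$th block of $G_j(e)$ is $\gamma_{i,j}(\gamma_{i-1,j}^{-1}(e_{i-1}))-e_i$. The $\gamma_{i,j}$ are uniformly bi-Lipschitz, so (M1) gives $G_j\to J(B)$ locally uniformly.

Given $e$, apply (M2) to $w=P_{i-1}^{-1}e_{i-1}$, separately for each $i$. Take $\gamma_{i-1,j}(w_j)$ as block $i-1$ of a vector $\hat e_j$. Then $G_j'(\hat e_j)\to J(A)$, and so

$$\hat e_j\to e,\qquad N_j(\hat e_j)\to Ee. \tag{3.2}$$

If all blocks lead to the same $w$, we use the same $w_j$ in all of them and obtain consistent points.

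(a) Use (3.2) for each of $e,Ee,\dots,E^Ke$. These vectors are nonzero, so consecutive approximants satisfy (3.1) for large $j$. Continue with exact steps. An estimate with constants $C,\theta$ for all $\eta$-sequences now implies $\|E^K\|\le C\theta^K$ for all $K$, and hence $\rho(E)\le\theta$.

(b) Let $\xi$ be a complex unit left eigenvector of $E$ for an eigenvalue of modulus at least one. The seminorm $[e]:=|\xi^Te|$ on real vectors satisfies $[e]\le\|e\|$ and $[Ee]\ge[e]$. Let $\sigma\in(0,1]$ be its minimum over the unit vectors orthogonal to its kernel. Any vector can be moved by a prescribed distance $s$ so that its seminorm grows by at least $\sigma s$. To do so, lengthen its component orthogonal to the kernel.

Put $a=\sigma c/4$ and $\delta=\sigma ca/4$. Apply (3.2) to a finite $\delta/2$-net of the closed unit ball. For each large $j$ this gives a finite set $Z$ that comes within $\delta$ of every point of the ball, with $\|N_j(e)-Ee\|\le\delta$ on $Z$. Define

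$$S=\{e:\|e\|>1\}\cup\{e\in Z:[e]\ge a\}.$$

All points of $S$ have norm at least $a$. We show that from every $e\in S$ some step satisfying (3.1) leads to $S$.

Choose $\tilde e$ with $\|\tilde e-N_j(e)\|=c\|e\|/2$ and $[\tilde e]\ge[N_j(e)]+\sigma c\|e\|/2$. If $\|e\|>1$, then $[\tilde e]\ge2a\ge a+\delta$. Otherwise $[\tilde e]\ge a-\delta+\sigma ca/2=a+\delta$.

If $\|\tilde e\|>1$, take $e^+=\tilde e$. If not, take $e^+\in Z$ within $\delta$ of $\tilde e$. Then $[e^+]\ge a$, and (3.1) holds because $\delta\le c\|e\|/2$.

Finally, $\|z^0-z_j^*\|/R_j\ge(\|u_j\|-\|u^0\|)/R_j\to\infty$. So the given starting point lies in $S$ for large $j$. ∎

## 4. Sharp bounds on nodes and iterations

**4.1. The number of nodes.** Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to one near zero. Define

$$\varphi(t)=\int_0^t\Big(\kappa-(\kappa-1)\sum_{p=1}^\infty\chi(s-p^2)\Big)ds,\qquad F_\kappa(u)=\big(\varphi(u_1),\dots,\varphi(u_n)\big). \tag{4.1}$$

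Then $F_\kappa\in\mathcal G_\kappa$, and each of its derivatives of positive order is bounded.

Moreover, $\kappa^{-1/2}F_\kappa\in\mathcal S_\kappa$. To see this, consider the diffeomorphisms

$$\Psi_t=\kappa^{-t/2}\Big(\mathrm{id}+\frac{\kappa^t-1}{\kappa-1}(F_\kappa-\mathrm{id})\Big),\qquad 0\le t\le1.$$

Their velocity field has a diagonal Jacobian with entries

$$\Big(\frac{\beta\kappa^t}{1-\beta+\beta\kappa^t}-\frac12\Big)\ln\kappa,\qquad\beta=\frac{\varphi'-1}{\kappa-1}\in[0,1].$$

These have modulus at most $\frac12\ln\kappa$. A constant factor in $F$ can be absorbed in $f_{m+1}$ and changes $\eta$ only by a bounded factor. Lower bounds for $F_\kappa$ therefore apply to both classes.

Take any regular chain for $F_\kappa$. Since $\varphi(t)=\kappa t+O(\sqrt t)$ as $t\to\infty$, Lemma 1 applies with $c_l=0$, $\varrho_l=l$, and $\Lambda=\kappa I$. Round each coordinate of $lv$ down to a perfect square, and call the result $lv_l$. Then $v_l\to v$, and $F_\kappa'(lv_l)=I$ for large $l$. An accumulation point of $D(lv_l)$ gives a linear model with

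$$A_{m+1}\cdots A_1=I,\qquad B_{m+1}\cdots B_1=\kappa I. \tag{4.2}$$

Taking determinants, we see that the $n(m+1)$ eigenvalues of the matrices $A_i^{-1}B_i$ have product $\kappa^n$. One of them has modulus at least $q$, so $\rho(E)\ge q-1$.

We have $q<2$ if and only if $m\ge\lfloor\log_2\kappa\rfloor$. Lemma 2 and section 2.2 now give our first result.

**THEOREM 1 (optimal rate and number of nodes).** *Let $n\ge1$, $m\ge0$, and $\kappa>1$.*

(a) *Every $F\in\mathcal G_\kappa\cup\mathcal S_\kappa$ has a regular chain with $m$ nodes and rate at most $\kappa^{1/(m+1)}-1$. This chain is stably convergent if $m\ge\lfloor\log_2\kappa\rfloor$.*

(b) *Every regular chain with $m$ nodes for $F_\kappa\in\mathcal G_\kappa$, or for $\kappa^{-1/2}F_\kappa\in\mathcal S_\kappa$, has rate at least $\kappa^{1/(m+1)}-1$. If $m<\lfloor\log_2\kappa\rfloor$, then for every $\eta>0$ and every $z^0$ there are a right-hand side and an $\eta$-sequence from $z^0$ that does not converge to the solution.*

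For the shooting class the threshold is $\lfloor2LT/\ln2\rfloor$ nodes. Equidistant multiple shooting is thus worst-case optimal among all regular chains, including those unrelated to the flow.

*Example.* Kepler's equation $u-\alpha\sin u=y$, with $0<\alpha<1$, is almost extremal. Here $\Lambda=1$, and $F'=1-\alpha$ on $2\pi\mathbb Z$. The argument above shows that stable convergence requires $2^{m+1}>1/(1-\alpha)$. By part (a), $2^{m+1}>(1+\alpha)/(1-\alpha)$ suffices. For $\alpha=0.99$, the shortest stably convergent regular chain has six or seven nodes.

**4.2. The number of iterations.** The optimal rate tends to zero as $m\to\infty$, so one might expect many nodes to make the iteration arbitrarily fast. For $n=1$ a transient prevents this. Let $c_*=3.591\ldots$ be the positive root of $1+c-c\ln c=0$.

Take a linear model satisfying (4.2), with $n=1$ and any $m$. The numbers $\mu_i=B_i/A_i$ are positive, because $f_i$ is monotone, and their product is $\kappa$. The iteration $e^{k+1}=Ee^k$ reads

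$$A_i(e_{i-1}^{k+1}-e_{i-1}^k)=e_i^{k+1}-B_ie_{i-1}^k,\qquad e_{m+1}^{k+1}=0.$$

Start at $e^0=(P_0,\dots,P_m)$ and write $e_i^k=P_i(1-d_i^k)$. Then

$$d_{i-1}^{k+1}=(1-\mu_i)d_{i-1}^k+\mu_id_i^{k+1},\qquad d_{i-1}^0=0,\qquad d_{m+1}^{k+1}=1.$$

With $\beta_0=1$ and $\beta_i=1-\mu_i$, generating functions give

$$\sum_{k\ge0}d_0^{k+1}s^k=\kappa\prod_{i=0}^{m+1}\frac1{1-\beta_is}.$$

We now use a representation known from proofs of Hunter's positivity theorem [9]. Let $X_i$ be independent exponential random variables of mean one, and put $Y=\sum_i\beta_iX_i$. For small $s$ the product above equals $\mathbb E\exp(sY)$. Hence $d_0^{k+1}=\kappa\,\mathbb E[Y^k]/k!$. Since $\mu-1\ge\ln\mu$,

$$\mathbb EY=1-\sum_{i=1}^{m+1}(\mu_i-1)\le1-\ln\kappa.$$

For even $k$ and $\ln\kappa\ge1$, Jensen's inequality yields

$$|e_0^{k+1}|\ge\kappa\,\frac{(\ln\kappa-1)^k}{k!}-1,\qquad\text{while } e_0^0=1. \tag{4.3}$$

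This bound does not depend on the chain. For even $k=c\ln\kappa+O(1)$, Stirling's formula shows that its first term is $\kappa^{1+c-c\ln c+o(1)}$. This tends to infinity if $0<c<c_*$. By Lemma 2(a), the halving time then exceeds $k$ for large $\kappa$.

For the converse, let $n$ be arbitrary and take the chains of section 2.1 with $m+1=\lceil\ln^2\kappa\rceil$. A consistent start has $\omega_i^0\le\kappa\|e_0^0\|$, by (2.3). The first row of $U^k$ has sum $\binom{m+k}{k}$. For $\eta=0$, estimate (2.4) thus bounds $\|e_0^k\|/\|e_0^0\|$ by

$$\kappa(q-1)^k\binom{m+k}{k}\le\kappa\Big(\frac{\mathrm e\,(q-1)(m+k)}{k}\Big)^k.$$

Fix $c>c_*$. As $\kappa\to\infty$ we have $q\to1$ and $(q-1)m\sim\ln\kappa$. For all $k\ge c\ln\kappa$ the last bracket is therefore at most $(\mathrm e+o(1))/c<1$. The bound is then at most $\kappa^{1+c-c\ln c+o(1)}$, which is below $1/4$ for large $\kappa$.

Since $\rho(W_0)<1$, we have $W_\eta^k\to W_0^k$ uniformly in $k$ as $\eta\to0$. So the bound stays below $1/2$ for some $\eta>0$. We have proved the following.

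**THEOREM 2 (optimal number of iterations).** *Let $\kappa\to\infty$. In every dimension, every $F\in\mathcal G_\kappa\cup\mathcal S_\kappa$ has a regular chain with halving time at most $(c_*+o(1))\ln\kappa$. For $n=1$, every regular chain for $F_\kappa$, with any number of nodes, has halving time at least $(c_*-o(1))\ln\kappa$. The $o(1)$ terms depend only on $\kappa$.*

Taking $c=1$ in (4.3) shows a price of lifting. For every regular chain of the scalar map $F_\kappa$ and every $\eta>0$, some consistently started $\eta$-sequence amplifies the error in $u$ by a factor of at least $\kappa^{2-o(1)}$.

## 5. A nearly isometric map that no regular chain repairs

Without symmetry of the Jacobian, the condition number no longer controls the number of nodes. Let $n\ge2$ and $\varepsilon>0$. Write points of $\mathbb R^n$ as $(\zeta,\tau)\in\mathbb C\times\mathbb R^{n-2}$.

**5.1. The construction.** Let $h$ be smooth with $0\le h'\le1$, $h(s)=0$ for $s\le0$, and $h(s)=s-1$ for $s\ge2$. Define

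$$S_l(\zeta)=\zeta\exp\Big(\mathrm i\varepsilon\big(h(-\ln|\zeta|)-h(-\ln|\zeta|-l)\big)\Big).$$

This map is the identity for $|\zeta|\ge1$ and a rigid rotation for $|\zeta|\le\exp(-l-2)$. In polar frames its Jacobian is a shear with parameter of modulus at most $\varepsilon$. So it preserves area, and its singular values lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. As $l\to\infty$ it converges uniformly to

$$S_\infty(\zeta)=\zeta\exp\big(\mathrm i\varepsilon h(-\ln|\zeta|)\big).$$

Put $\lambda_l=\exp(l)$ and $\varrho_l=2l\lambda_l$. Line up disjoint squares of sides $\varrho_1,\varrho_2,\dots$ in the positive quadrant. Divide the $l$th square into $l^2$ tiles of side $2\lambda_l$. On a tile with center $\zeta_0$ set

$$\Phi(\zeta)=\zeta_0+\lambda_lS_l\big((\zeta-\zeta_0)/\lambda_l\big),$$

and set $\Phi(\zeta)=\zeta$ outside the squares. Let $F(\zeta,\tau)=(\Phi(\zeta),\tau)$.

The map $F$ is smooth. Each of its derivatives of positive order is bounded, because twisting occurs only at distance at least $\exp(-2)$ from the centers.

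**5.2. Reduction to a homotopy.** Take any regular chain for $F$. Let $c_l$ be the lower left corner of the $l$th square, with $\tau=0$. Over that square $F$ moves points by at most $2\lambda_l=\varrho_l/l$. So Lemma 1 applies with $\Lambda=I$ and yields $v$, $P$, and $\mathcal A$.

If some $B_i^{-1}A_i$ with $A\in\mathcal A$ has a negative eigenvalue, then $\rho(E)>1$ and Lemma 2(b) applies. We assume that there is no such eigenvalue and derive a contradiction.

Choose $o_l\in\mathbb R^n$ within $2\lambda_l$ of $c_l+\varrho_lv$ whose $\zeta$-component is the center of a tile of the $l$th square. Put

$$H_{i,l}(w)=P_i^{-1}\big(g_i(o_l+\lambda_lw)-g_i(o_l)\big)/\lambda_l.$$

For $s=i-1+t$ with $t\in[0,1]$, put $H_{s,l}=(1-t)H_{i-1,l}+tH_{i,l}$. With $u=o_l+\lambda_lw$ we have

$$H_{s,l}'(w)=P_{i-1}^{-1}\Big((1-t)I+tB_i^{-1}f_i'(g_{i-1}(u))\Big)g_{i-1}'(u).$$

By our assumption and compactness, the matrices $(1-t)I+tB_i^{-1}A_i$ with $A\in\mathcal A$ have uniformly bounded inverses. Since $\lambda_l/\varrho_l\to0$, Lemma 1(b) shows that $D(u)$ approaches $\mathcal A$ uniformly for bounded $w$. Hence there is a constant $M_1$, independent of $R$, such that for each $R$ and all large $l$,

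$$\|H_{s,l}'(w)\|,\ \|H_{s,l}'(w)^{-1}\|\le M_1\qquad(\|w\|\le R,\ 0\le s\le m+1).$$

A $\mathcal C^1$ map with these bounds on a ball of radius $R$ is $M_1$-bi-Lipschitz on the concentric open ball of radius $R/M_1^2$; see [11]. Indeed, its local inverse at the center extends along rays to a ball of radius $R/M_1$, and is $M_1$-Lipschitz there.

By the Arzelà–Ascoli theorem, a subsequence converges to maps $H_s:\mathbb R^n\to\mathbb R^n$ with the following properties.

- Every $H_s$ is $M_1$-bi-Lipschitz.
- $H_s$ is affine in $s$ on each interval $[i-1,i]$.
- $H_0=\mathrm{id}$, and $H_{m+1}(\zeta,\tau)=(S_\infty(\zeta),\tau)$ for $|\zeta|\le1$.

**5.3. A bound on the winding.** We show that such a homotopy can create only finitely many turns around the axis $\{0\}\times\mathbb R^{n-2}$.

By Rademacher's theorem, the restrictions of $H_0,\dots,H_{m+1}$ to the axis are all differentiable at some point $o$. Let $V_s$ be the $n\times(n-2)$ derivative of the restriction of $H_s$ at $o$. For $n=2$ it is the empty matrix. We have $\|V_s\tau\|\ge\|\tau\|/M_1$. For $r>0$ put

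$$w(s,r)=\big(H_s(o+(r,0))-H_s(o)\big)/r.$$

There is an $r_0\in(0,1)$ such that $w(s,r)\notin\operatorname{range}V_s$ for all $s$ and all $r\le r_0$. To see this, suppose that $w(s,r)=V_s\tau$. Then $\|\tau\|\le M_1^2$, and

$$H_s(o+(r,0))-H_s(o+(0,r\tau))=o(r),$$

uniformly in $s$ and $\tau$. The two arguments are at least $r$ apart, so this is impossible for small $r$.

Define the cross product $\nu(s,r)$ by $a^T\nu=\det[a,w(s,r),V_s]$ for all $a\in\mathbb R^n$. It is a nonzero vector in the plane $\Pi_s=(\operatorname{range}V_s)^\perp$.

The union of the ranges of the $V_s$ is a piecewise smooth image of an $(n-1)$-dimensional set, so we can fix a vector $a$ outside it. Take the projection of $a$ onto $\Pi_s$, and the cross product of $a$ with the columns of $V_s$. After normalization these form an orthonormal frame of $\Pi_s$ that is continuous in $s$ and independent of $r$. Let $\vartheta(s,r)$ be a continuous polar angle of $\nu$ in this frame, on $[0,m+1]\times(0,r_0]$.

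For fixed $r$, $\cos\vartheta$ vanishes exactly where $\det[a,w(s,r),V_s]$ does. On $[i-1,i]$ this determinant is a polynomial in $s$ of degree at most $n-1$. If it vanishes identically, $\vartheta$ is constant there. Otherwise its zeros cut the interval into at most $n$ pieces, and $\vartheta$ changes by at most $\pi$ on each. Thus

$$|\vartheta(m+1,r)-\vartheta(0,r)|\le(m+1)n\pi\qquad(0<r\le r_0).$$

But $\vartheta(0,r)$ is constant, while $w(m+1,r)=(\exp(\mathrm i\varepsilon h(-\ln r)),0)$ turns infinitely often as $r\to0$. So $\vartheta(m+1,r)$ is unbounded. This contradiction proves the next theorem.

**THEOREM 3 (no number of nodes suffices).** *For every $n\ge2$ and $\varepsilon>0$ there is a smooth volume-preserving diffeomorphism $F$ of $\mathbb R^n$ with no stably convergent regular chain. Each derivative of $F$ of positive order is bounded, and all singular values of $F'$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. For every regular chain of $F$, every $\eta>0$, and every $z^0$, there are a right-hand side and an $\eta$-sequence from $z^0$ that does not converge to the solution.*

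## 6. The role of the assumptions

In an exact lifted step, $x_{i-1}$ makes a Newton step for $f_i$ toward the target $x_i^{k+1}$. In particular, if $x_i,\dots,x_m$ start at their solution values, they stay there, and $x_{i-1}$ follows the ordinary Newton method for $f_i$. We use these facts throughout this section.

**6.1. Exact steps.** Let $n=1$ and $\kappa>2^{m+1}$, and take a regular chain for $F_\kappa$. Choose a sequence of integers $p\to\infty$ along which $D(p^2)$ converges. For two members $p<p'$ put $a_i=g_{i-1}(p^2)$ and $b_i=g_{i-1}(p'^2)$. Consider the positive numbers

$$\frac{f_i(b_i)-f_i(a_i)}{(b_i-a_i)\big(f_i'(a_i)+f_i'(b_i)\big)},\qquad 1\le i\le m+1. \tag{6.1}$$

The difference quotient of $\varphi$ between $p^2$ and $p'^2$ is $\kappa+O(1/p)$, and $\varphi'(p^2)=1$. So the product of the numbers (6.1) tends to $\kappa/2^{m+1}>1$, and for large $p$ one of them exceeds one.

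If we move $b_i$ toward $a_i$, this number tends to $1/2$. It therefore equals one for some pair $a\ne b$, which means that

$$f_i(a)+f_i'(a)(b-a)=f_i(b)+f_i'(b)(a-b)=:\hat y.$$

Exact Newton steps for $f_i(x)=\hat y$ then alternate between $a$ and $b$.

In higher dimensions we obtain exact failures after a small perturbation, by the device of Franks [6]. Suppose that a regular chain has a linear model with $\rho(E)\ge1$. Then $\rho(I-A_i^{-1}B_i)\ge1$ for some $i$. The factor $f=f_i$, viewed as a chain without nodes, has the linear model $(A_i,(I,B_i))$ with base points $g_{i-1}(u_j)$. Lemma 2(b) gives an $\eta$-sequence for some equation $f(x)=\hat y$ that stays away from the solution.

If this sequence has an accumulation point, we close it up to a periodic $2\eta$-sequence and keep a simple cycle. Otherwise it tends to infinity, and we delete any loops. In both cases we get a closed discrete set in which each point $x$ has one successor $x+\Delta$. For small $\eta$, the residual $r=f(x)-\hat y+f'(x)\Delta$ satisfies $\|r\|=O(\eta)\|\Delta\|$.

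Using cutoffs in small disjoint balls around these points, choose a diffeomorphism $\psi$ with $\|\psi'-I\|=O(\eta)$ and, at each point of the set,

$$\psi(x)=x,\qquad\psi'(x)=I-f'(x)^{-1}r\Delta^T/\|\Delta\|^2.$$

The exact Newton step for $f\circ\psi$ at $x$ is $\Delta$. If the balls are small enough, $f\circ\psi$ is within $O(\eta)$ of $f$ in the uniform $\mathcal C^1$ distance.

For $m\ge1$ an equally small change restores $F$. If $i\ge2$, replace $f_{i-1}$ by $\psi^{-1}\circ f_{i-1}$. If $i=1$, replace $f_2$ by $f_2\circ f\circ\psi^{-1}\circ f^{-1}$. We summarize.

**PROPOSITION 4.** (a) *If $n=1$ and $2^{m+1}<\kappa$, then for every regular chain of $F_\kappa$ with $m$ nodes, the exact lifted iteration fails to converge for some $y$ and $z^0$.*

(b) *Consider a regular chain as in Theorem 1(b) with $m<\lfloor\log_2\kappa\rfloor$, or as in Theorem 3. It is a uniform $\mathcal C^1$ limit of regular chains whose exact iteration fails to converge for some $y$ and $z^0$. For $m\ge1$ these can be taken as chains of the same map.*

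**6.2. Unbounded Jacobians.** Regularity cannot be dropped from Proposition 4(a). Let $F$ be a $\mathcal C^2$ diffeomorphism of $\mathbb R$. After an affine change of the output we may assume $F(0)=0$ and $F'(0)=1$. Put $\lambda=\ln F'$ and $V(u)=\big|\int_0^u|\lambda'|\big|$. Define $g_1$ and $g_2$, both vanishing at zero, by

$$(\ln g_1',\ \ln g_2')=\begin{cases}(V,\ \lambda),&u\le0,\\ (0,\ V),&u\ge0.\end{cases}$$

On each half-line, each of them either equals $F$ or has slope at least one. So both are diffeomorphisms of $\mathbb R$.

The functions $\ln g_1'$ and $\lambda-\ln g_2'$ are nonincreasing, and $\ln g_2'-\ln g_1'$ is nondecreasing. Hence $f_1=g_1$ and $f_3=F\circ g_2^{-1}$ are concave, and $f_2=g_2\circ g_1^{-1}$ is convex.

Newton's method converges globally for a convex increasing diffeomorphism $f$ of $\mathbb R$ [15]. This remains true for moving targets $y_k\to f(x^*)$. Indeed, convexity gives $f(x^k)\ge y_k$ for $k\ge1$. So $\liminf x^k\ge x^*$, the slopes $f'(x^k)$ are bounded below by some $\mu>0$, and

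$$x^{k+1}-x^k\le|y_{k+1}-y_k|/\mu\to0.$$

Fix $\delta>0$. For large $k$, every step from a point above $x^*+\delta$ is negative. The sequence is thus bounded, and such steps are then bounded away from zero. Hence $x^k\le x^*+2\delta$ eventually, and $x^k\to x^*$.

The concave case follows by reflection. Applying this to $f_3$, $f_2$, and $f_1$ in turn gives the following.

**PROPOSITION 5.** *Every $\mathcal C^2$ diffeomorphism of $\mathbb R$ has a chain with two nodes, in general not regular, whose exact lifted iteration converges for all $y$ and all $z^0$.*

## 7. Conclusion

For regular chains, we have found the exact worst-case cost of making the undamped lifted Newton method stably and globally convergent. Strongly convex problems and Lipschitz shooting problems need $\lfloor\log_2\kappa\rfloor$ nodes. In one dimension, further nodes cannot reduce the worst-case halving time below $(c_*-o(1))\ln\kappa$. For general maps in two or more dimensions, no number of nodes need suffice, even when the Jacobian is almost orthogonal.

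Three questions remain open. We do not know whether the lower bound of Theorem 2 holds for $n\ge2$, or whether the perturbation in Proposition 4(b) can be avoided for $n\ge2$. Our lower bounds also do not cover the more general liftings of [1], in which nodes may differ in dimension and depend on several predecessors.

## Appendix. Existence of linear models

We prove Lemma 1. By regularity, $D$ takes values in a compact set $\mathcal K$ of tuples of invertible matrices. Consider the compact graphs

$$\Gamma_l=\{(v,D(c_l+\varrho_lv)):v\in Q\}\subset Q\times\mathcal K.$$

After passing to a subsequence, they converge in the Hausdorff distance to a compact set $\Gamma$. By the Arzelà–Ascoli theorem we may also assume that

$$\big(g_i(c_l+\varrho_lv)-g_i(c_l)\big)/\varrho_l\to\bar g_i(v)\quad\text{uniformly on }Q. \tag{A.1}$$

The limits are bi-Lipschitz, and $\bar g_{m+1}(v)=\Lambda v$.

Let $\mathcal U$ be the countable family of closed balls with rational centers and radii in the space of tuples. For $O\in\mathcal U$ define the compact set

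$$X_O=\{v\in Q:(v,A)\in\Gamma\text{ for some }A\in O\}.$$

By Rademacher's theorem and the Lebesgue density theorem, almost every interior point $v$ of $Q$ has two properties: all $\bar g_i$ are differentiable at $v$, and $v$ is a density point of every $X_O$ that contains it. Fix such a point and put

$$P_i=\bar g_i'(v),\qquad\mathcal A=\{A:(v,A)\in\Gamma\}.$$

The $P_i$ are invertible because the $\bar g_i$ are bi-Lipschitz. Assertion (b) follows from $\Gamma_l\to\Gamma$ and compactness.

For (a), let $A\in\mathcal A$ and $j\ge1$. Choose $O\in\mathcal U$ containing $A$, with diameter at most $1/j$. Then $v$ is a density point of $X_O$. For sufficiently small $r\in(0,1/j]$ and all $\|w\|\le j$, we have $v+rw\in Q$ and

$$\|\bar g_i(v+rw)-\bar g_i(v)-rP_iw\|\le r/j,\qquad\operatorname{dist}(v+rw,X_O)\le r/j.$$

If the second inequality failed for arbitrarily small $r$, then $X_O$ would miss a fixed fraction of the ball of radius $(j+1)r$ about $v$, contrary to density.

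Fix such an $r$. Choose $l\ge j$ so large that the error in (A.1) and the Hausdorff distance between $\Gamma_l$ and $\Gamma$ are both at most $r/j$. Put

$$u_j=c_l+\varrho_lv,\qquad R_j=r\varrho_l.$$

For $\|w\|\le j$ we obtain $\|\gamma_{i,j}(w)-P_iw\|\le3/j$. We also obtain a point $w_j$ with

$$\|w_j-w\|\le2/j,\qquad\|D(u_j+R_jw_j)-A\|\le2/j.$$

This proves (M1) and (M2). Since $c_l$ and $v$ lie in the nonnegative orthant, $\|u_j\|\ge\varrho_l\|v\|\to\infty$ and $R_j/\|u_j\|\le1/(j\|v\|)\to0$. ∎

## References

[1] J. Albersmeyer and M. Diehl, *The lifted Newton method and its application in optimization*, SIAM J. Optim., 20 (2010), pp. 1655–1684.

[2] P. L. Bartlett, S. N. Evans, and P. M. Long, *Representing smooth functions as compositions of near-identity functions with implications for deep network optimization*, arXiv:1804.05012, 2018.

[3] K. Baumgärtner, F. Messerer, and M. Diehl, *Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming*, arXiv:2301.04047, 2023.

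[4] D. Burago and B. Kleiner, *Separated nets in Euclidean space and Jacobians of biLipschitz maps*, Geom. Funct. Anal., 8 (1998), pp. 273–282.

[5] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[6] J. Franks, *Necessary conditions for stability of diffeomorphisms*, Trans. Amer. Math. Soc., 158 (1971), pp. 301–308.

[7] M. H. Freedman and Z.-X. He, *Factoring the logarithmic spiral*, Invent. Math., 92 (1988), pp. 129–138.

[8] M. J. Gander and E. Hairer, *Nonlinear convergence analysis for the parareal algorithm*, in Domain Decomposition Methods in Science and Engineering XVII, Springer, Berlin, 2008, pp. 45–56.

[9] D. B. Hunter, *The positive-definiteness of the complete symmetric functions of even order*, Math. Proc. Cambridge Philos. Soc., 82 (1977), pp. 255–258.

[10] F. John, *Rotation and strain*, Comm. Pure Appl. Math., 14 (1961), pp. 391–413.

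[11] F. John, *On quasi-isometric mappings, I*, Comm. Pure Appl. Math., 21 (1968), pp. 77–110.

[12] R. Lampel and S. Sager, *On liftings that improve convergence properties of Newton's method for boundary value optimization problems*, preprint, Optimization Online.

[13] Z. Lu et al., *Towards a modern theory of time parallelization for nonlinear ODEs*, arXiv:2612.35749, 2026.

[14] S. Massaroli et al., *Differentiable multiple shooting layers*, arXiv:2106.03885, 2021.

[15] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[16] R. Weiss, *The convergence of shooting methods*, BIT, 13 (1973), pp. 470–475.
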